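# Using Undecided Comparisons to Bound Ranking Errors Under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

Suppose that many two-way questions are decided by unadjusted sign tests, all applied to the same independent, identically distributed batches of data. Let $V$ be the number of wrong decisions and $T$ the number of questions left undecided. We prove that $E\{V/(V+T)\}$ is at most the level of a single test, provided each batch supports each false answer with probability at most $\frac12$. The number of questions, their dependence and the distribution of the data are arbitrary, and the bound is attained. It follows that tripling the unadjusted interval for a rank gives a finite-sample confidence interval for the majority rank under any ranking algorithm. Its expected size at level $1-\alpha$ is at most three times the best attainable at level $1-\alpha/4$, in the worst case over dependence. For generalized correlations with a known kurtosis bound, we obtain intervals for the true rank in any dimension. They are optimal, up to constant factors in length and sample size, for every configuration of correlations in $[0,\frac12]$. We also show that, for Gaussian scores, the upper percentile bootstrap limit for a rank becomes valid when doubled.

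**Key Words:** Bootstrap; Confidence interval for a rank; Coupling; Directional error; Generalized correlation; Sign test; Variable selection.

## 1. INTRODUCTION

In very high dimensional problems, variables are often ranked by their association with a response. Given independent and identically distributed pairs $(X_i,Y_i)$, $1\le i\le n$, where $X_i$ is a $p$-vector, Hall and Miller (2009a) proposed ranking estimates of the generalized correlations

$$\rho_k=\sup_{h\in\mathcal H}\operatorname{cor}\{h(X_{1k}),Y_1\},\qquad 1\le k\le p, \tag{1.1}$$

where $\mathcal H$ is a vector space of functions. They attached a percentile bootstrap interval to each rank, to show how far the ranking could be trusted.

Percentile intervals for ranks can have coverage tending to zero. The standard remedy is to test a variable against all of its competitors, with a correction that makes even one wrong comparison unlikely. The correction grows with $p$, and it can leave the interval uninformative. Its usual calibration also needs a joint approximation to the distribution of $p$ dependent statistics.

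A rank is a count, so it is enough to know *how many* comparisons are wrong. We show that the data bound this number without any knowledge of the dependence. Split the data into independent, identically distributed batches, let each batch vote on each comparison, and apply an ordinary two-sided sign test of level $\kappa$ to each set of votes. If no false answer has probability exceeding $\frac12$ in a batch, then the number $V$ of wrong decisions and the number $T$ of undecided comparisons satisfy

$$E\left(\frac{V}{V+T}\right)\le\kappa. \tag{1.2}$$

In particular, $V\le T$ with probability at least $1-2\kappa$, and $T$ is observed. The same inequality holds for $z$-tests on jointly Gaussian statistics with any correlation matrix.

We draw three conclusions for a variable that is specified in advance.

1. For any ranking algorithm and any distribution, (1.2) gives a finite-sample interval for the *majority rank*, which counts the competitors that outrank the variable in more than half of all possible batches. Up to a factor of three in size and a factor of four in error probability, no valid method does better in the worst case over dependence.
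2. Under a known kurtosis bound, it gives an interval for the true rank of $\rho_j$, for every $n\ge3$ and every $p$. The expected size is at most a constant multiple of $\sum_k\exp\{-cn(\rho_k-\rho_j)^2\}$. A lower bound of the same form holds for every configuration in $[0,\frac12]^p$.
3. Under sixth-moment and nondegeneracy conditions, and if $n\rho_j^2\to\infty$, a version that needs no knowledge of moments is asymptotically valid, however fast $p$ grows.

Section 2 gives motivating examples and Section 3 describes the method, including a modification for variables chosen after the data are seen. Section 4 returns to the examples. Section 5 gives the theory, which also determines the largest factor by which the upper bootstrap limit can understate a rank in a Gaussian model.

There is a substantial literature on intervals for ranks. Resampling intervals, and their failure near ties, are discussed by Goldstein and Spiegelhalter (1996), Hall and Miller (2009b) and Xie, Singh, and Zhang (2009). Valid intervals based on simultaneous inference are given by Klein, Wright, and Wieczorek (2020), Al Mohamad, Goeman, and van Zwet (2022), Mogstad et al. (2024), Bazylik et al. (2024) and Neuhof and Benjamini (2024). Kim and Ramdas (2025) treat the hypothesis of rank one without restricting dimension.

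The closest antecedents of (1.2) condition on the observed signs of *independent* statistics. Heller and Solari (2024) bound the number of positive parameters in this way; see also Zhao, Small, and Su (2019). Ellis, Pecanka, and Goeman (2020) show that such conditioning can fail under dependence. We know of no earlier bound of the form (1.2) for arbitrarily dependent tests.

Several of our ingredients are borrowed. Batches of median-unbiased estimates underlie the intervals of Kuchibhotla, Balakrishnan, and Wasserman (2024). Agreement among subsamples is the basis of stability selection (Meinshausen and Bühlmann 2010; Shah and Samworth 2013), whose guarantees concern expected numbers of errors. Our proof was suggested by random sampling from overlapping sets (Broder 1997), and by the principle that stable randomized selection cannot overfit (Dwork et al. 2015). The lower bounds use the device of Pratt (1961).

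## 2. MOTIVATING EXAMPLES

Three simple models show what has to be overcome. In each, the $\theta_k$ are ranked in decreasing order, and the estimators $\hat\theta_k$ are independent $N(\theta_k,1)$ unless stated otherwise. We write $\Phi$ for the standard normal distribution function, and $\bar\Phi=1-\Phi$.

**Example 1 (Near ties):** Let $\theta_1=-1/p$ be estimated without error, and let $\theta_k=0$ for $k\ge2$. The first variable has rank $p$. In a parametric bootstrap resample about half of its competitors fall below it, so both percentile limits equal $\{\frac12+o_p(1)\}p$. Unadjusted testing fails too. Tests with a fixed critical value $z$ place about $\bar\Phi(z)p$ competitors below the variable, and so exclude its true rank.

**Example 2 (One influential variable):** Let $\theta_1=(2\gamma\log p)^{1/2}$, where $0<\gamma<1$, and let the other $\theta_k$ vanish. A simultaneous method compares $\hat\theta_1-\hat\theta_k$ with a quantile of the largest error among these differences. That quantile is $\{1+o(1)\}(2\log p)^{1/2}$, so only $o_p(p)$ comparisons are resolved. Stepping down does not help, because the quantile has the same form while half of the comparisons remain. The upper limit for the rank is $\{1-o_p(1)\}p$, although only $p^{1-\gamma+o_p(1)}$ estimates exceed $\hat\theta_1$.

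**Example 3 (Even spacing):** Let $\theta_k=-\epsilon k$, where $\epsilon$ is small and $p\epsilon/(\log p)^{1/2}$ is large. Empirical ranks fluctuate on the scale $1/\epsilon$. Bonferroni intervals have length of order $(\log p)^{1/2}/\epsilon$, so they grow when we add variables that are too distant to affect the rank.

## 3. METHODOLOGY

### 3.1 VOTES AND UNDECIDED QUESTIONS

Consider $N$ questions, each with answers $+1$ and $-1$. Certain answers are *false*. Both answers to a question may be false, as when two parameters being compared are equal.

Let $L=2\ell-1$ be odd. For $1\le b\le L$, batch $b$ supplies a vector of votes $v_b\in\{-1,0,+1\}^N$, where $0$ denotes abstention. Fix an integer $t$ with $\ell\le t\le L$. An answer is *declared* if it receives at least $t$ votes, and a question is *undecided* if neither answer is declared. Let $V$ be the number of false answers declared and $T$ the number of undecided questions. We take $0/0=0$, and for $0<q<1$ we define

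$$\kappa(q)=\frac{P\{\mathrm{Bi}(L,q)\ge t\}}{P\{\mathrm{Bi}(L,q)\ge \ell\}}. \tag{3.1}$$

In particular $\kappa(\frac12)=2P\{\mathrm{Bi}(L,\frac12)\ge t\}$, the level of the two-sided sign test.

**Theorem 1.** *The inequality $E\{V/(V+T)\}\le\kappa$ holds in each of the following cases.*

(i) *The vectors $v_1,\ldots,v_L$ are independent and identically distributed, $P(v_{1k}=s)\le q$ whenever $s$ is a false answer to question $k$, and $\kappa=\kappa(q)$.*

(ii) *In place of votes we observe $D\sim N(\mu,R)$, where $R$ is any correlation matrix. Answer $s$ to question $k$ is declared if $sD_k>z$ and is false if $s\mu_k\le0$. Here $z>0$ and $\kappa=2\bar\Phi(z)$.*

*In either case, for each $\lambda>0$,*

$$P(V>\lambda T)\le(1+\lambda^{-1})\kappa. \tag{3.2}$$

The first inequality is sharp. Suppose that all answers are false and each vote is a fair sign, or that $\mu=0$ in (ii). Then $V+T=N$ and equality holds, whatever the dependence. The content of the theorem is that correct declarations may be removed from the denominator, although their number is random and may account for nearly all of the questions.

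The theorem applies directly to variable selection. Take any selection algorithm, and let $\mathcal S$ be the set of variables that it chooses, from a batch, with probability exceeding $\frac12$. Run it on seven batches. Accept the variables chosen every time, and discard those never chosen. Here $\kappa(\frac12)=1/64$. Hence, with probability at least $31/32$, the false positives and false negatives relative to $\mathcal S$ together number no more than the variables on which the batches disagreed.

### 3.2 INTERVALS FOR RANKS

Write $k\succ j$ if variable $k$ is truly above variable $j$. We require only that $k\succ j$ and $j\succ k$ never both hold. To allow for ties, define the set of true ranks of $j$ by

$$\mathcal R_j=\big\{r:\ 1+\#\{k:k\succ j\}\le r\le p-\#\{k:j\succ k\}\big\}.$$

For each $k\ne j$, ask whether $k$ is above or below $j$. The answer "above" is false unless $k\succ j$, and "below" is false unless $j\succ k$. Let $B$ be the number of competitors declared to be above $j$. Our interval is

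$$I_j=[\,1+B-\lambda T,\ 1+B+T+\lambda T\,]\cap\{1,\ldots,p\}. \tag{3.3}$$

The unadjusted interval corresponds to $\lambda=0$, and $\lambda=1$ triples its length. Every member of $\mathcal R_j$ lies between $1+B-V$ and $1+B+T+V$. Therefore, under the conditions of Theorem 1,

$$P(\mathcal R_j\subseteq I_j)\ge1-(1+\lambda^{-1})\kappa,\qquad |I_j|\le1+(1+2\lambda)T, \tag{3.4}$$

where $|\cdot|$ denotes cardinality.

Now let an arbitrary algorithm produce a strict ordering from each batch. Let $q_k$ be the probability that it places $k$ above $j$. In the *majority order*, $k\succ j$ if $q_k>\frac12$ and $j\succ k$ if $q_k<\frac12$. Condition (i) then holds with $q=\frac12$ by definition. So (3.4) needs only that the batches be independent and identically distributed.

The majority order can depend on the batch size. It agrees with the order of underlying parameters when estimated differences are continuously distributed and have the true differences as their unique medians.

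Theorem 1 can also be applied to all $\binom p2$ pairs at once. With probability at least $1-2\kappa$, the number of pairs declared in the wrong order is then at most the number of undecided pairs.

### 3.3 RANKING GENERALIZED CORRELATIONS

For the quantities at (1.1), $k\succ j$ means $\rho_k>\rho_j$. Let $\hat\rho_k$ be the supremum over $\mathcal H$ of the sample correlation, a correlation being taken as zero if either sample variance vanishes. We consider two ways of voting.

The *plain* method uses $L$ batches of size $\lfloor n/L\rfloor$. Each votes according to the sign of its own value of $\hat\rho_k-\hat\rho_j$.

The *guarded* method is designed to hold in finite samples, and to cover variables with zero correlation. Let $\dim\mathcal H\le d+1$, let $K$ be the kurtosis bound in (5.1) below, and put

$$m=\lfloor n/3\rfloor,\qquad A=168(d+1)K^{1/2},\qquad \tau=4A\{m^{-1}\log(24/\alpha)\}^{1/2}.$$

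Use three batches of size $m$. Within a batch, for each $g=1,\ldots,m$, compute $\hat\rho_k$ on $g$ disjoint groups of size $\lfloor m/g\rfloor$, and let $M_g$ be a median of the results. Put

$$J_g=[0,1]\cap[M_g-A(g/m)^{1/2},\ M_g+A(g/m)^{1/2}].$$

Let $\tilde\rho_k$ be the midpoint of $\bigcap_{i\ge g}J_i$, for the least $g$ that makes this set nonempty. This construction follows Devroye et al. (2016).

The batch votes "above" if $\tilde\rho_k-\tilde\rho_j>\tau$, votes "below" if $\tilde\rho_k-\tilde\rho_j<-\tau$, and otherwise abstains. We use (3.3) with $t=3$ and $\lambda=1$. The constants have not been optimized, and the guarded method is of mainly theoretical interest.

### 3.4 VARIABLES CHOSEN AFTER RANKING

The guarantee (3.4) concerns a fixed $j$. For displays of the leading variables it can be made simultaneous, by allocating error probability according to *true* rank.

Let $I_j(a)$ denote (3.3), tuned through $t$, $z$ or $\tau$ to have coverage at least $1-a$. If that level is unattainable, take $I_j(a)=\{1,\ldots,p\}$. These sets grow as $a$ decreases. Put

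$$a_r=\frac{\alpha}{2r(r+1)},\qquad u_j=\max\{r:\ r\le\max I_j(a_r)\}.$$

Then $\mathcal R_j\subseteq I_j(a_{u_j})$ for all $j$ simultaneously, with probability at least $1-\alpha$.

To see why, write $\bar r_j=\max\mathcal R_j$. If $M$ variables have $\bar r_j\le r$, then counting pairs among them gives $M(M-1)/2\le M(r-1)$, so $M\le2r-1$. Hence $\sum_ja_{\bar r_j}\le2\sum_ra_r\le\alpha$. With probability at least $1-\alpha$, therefore, $\mathcal R_j\subseteq I_j(a_{\bar r_j})$ for every $j$. On that event $u_j\ge\bar r_j$, and the claim follows from nesting. We make no optimality claim for this modification.

## 4. NUMERICAL PROPERTIES

The figures below are calculated from the normal distribution, not simulated. We use case (ii) of Theorem 1 with $\lambda=1$ and $z=2.25$, which gives coverage exceeding 95% for every $p$.

**Example 1 (Continuation):** About 97.6% of the comparisons are undecided. For large $p$ the interval contains every rank, as is appropriate when the parameters cannot be distinguished.

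**Example 2 (Continuation):** Here $B+T$ is the number of competitors with $\hat\theta_k\ge\hat\theta_1-2^{1/2}z$. The upper limit is therefore $p^{1-\gamma+o_p(1)}$, an improvement by a power of $p$ on simultaneous testing.

For a numerical illustration take $p=6{,}319$, the dimension of the cardiomyopathy data studied by Hall and Miller (2009a), and condition on $\hat\theta_1=6$. The expected upper limit of (3.3) is about 32. That of the 95% Bonferroni interval is about 3,950.

**Example 3 (Continuation):** All the differences have error variance 2, so $E(T)\le1+2^{3/2}z/\epsilon$. The expected size of the interval is $O(1/\epsilon)$, uniformly in $p$.

**Example 4 (Marginal validity is not enough):** Let each $D_k$ be $N(-\mu,1)$ with $\mu>0$, but drop joint normality. Put $\pi=P(|D_k|\le z)$. We can arrange for all the events $\{|D_k|\le z\}$ to coincide and, if $N$ is large, for the events $\{D_k>z\}$ to cover the rest of the sample space. Then $V\ge1$ and $T=0$ with probability $1-\pi$, which tends to 1 as $\mu$ increases. Thus (1.2) does not follow from the validity of the individual tests. In case (i) it is the independence of the batches that rules out such behavior.

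## 5. THEORETICAL PROPERTIES

Call a random set $\mathcal J$ *honest at level* $1-\alpha$, in a given model, if $P(r\in\mathcal J)\ge1-\alpha$ for every distribution in the model and every $r\in\mathcal R_j$.

We begin with the model in which $L$ independent orderings are drawn from an arbitrary distribution, and $\succ$ is the majority order. Put $q_j=\frac12$. Let $\beta_a(q)$ be the type II error probability of the most powerful level $a$ test of $\mathrm{Bi}(L,\frac12)$ against $\mathrm{Bi}(L,q)$, so that $\beta_a(\frac12)=1-a$.

**Theorem 2.** *Let $a=P\{\mathrm{Bi}(L,\frac12)\ge t\}<\frac14$ and $\lambda=1$.*

(i) *The interval $I_j$ is honest at level $1-4a$, and under every distribution*

$$E|I_j|\le3\sum_{k=1}^p\beta_a(q_k).$$

(ii) *For any values $q_k\in(0,1)$, $k\ne j$, there is a distribution with these pairwise probabilities under which every $\mathcal J$ that is honest at level $1-a$ satisfies*

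$$E|\mathcal J|\ge\sum_{k=1}^p\beta_a(q_k).$$

The competing set in (ii) may be tailored to the given $q_k$. One interval thus adapts to every configuration of pairwise probabilities. Its cost relative to (ii), a factor of three in size and four in error probability, does not involve $p$.

Next we treat the true ranks of generalized correlations. Our assumptions are:

$$\begin{aligned}
&\text{(a) the pairs }(X_i,Y_i),\ 1\le i\le n,\text{ are independent and identically distributed, and }n\ge3;\\
&\text{(b) }\mathcal H\text{ contains the constant and linear functions, and }\dim\mathcal H\le d+1;\\
&\text{(c) }Y_1\text{ and each }X_{1k}\text{ are nondegenerate; and}\\
&\text{(d) }E(W-EW)^4\le K(\operatorname{var}W)^2<\infty\text{ if }W=Y_1\text{ or }W=h(X_{1k}),\ h\in\mathcal H.
\end{aligned}\tag{5.1}$$

Neither $p$ nor the dependence among the components of $X_1$ is restricted. For polynomials of degree $d$, condition (d) involves moments of order $4d$, whatever the size of $p$. By comparison, the theory of Hall and Miller (2009a) takes $p=O(n^\gamma)$ and uses more than $4d(\gamma+1)$ moments.

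**Theorem 3.** *Fix $0<\alpha<1$, $K\ge1$ and $\mathcal H$, and consider the model (5.1).*

(i) *The guarded interval satisfies $P(\mathcal R_j\subseteq I_j)\ge1-\alpha$ and, with $c=1/(320A^2)$,*

$$E|I_j|\le\frac{108}{\alpha}\sum_{k=1}^p\exp\{-cn(\rho_k-\rho_j)^2\}.$$

(ii) *For every $(\rho_1,\ldots,\rho_p)\in[0,\frac12]^p$ there is a distribution in the model, with these generalized correlations, under which every $\mathcal J$ that is honest at level $1-\alpha$ satisfies*

$$E|\mathcal J|\ge(1-\alpha)^2\sum_{k=1}^p\exp\{-\tfrac43n(\rho_k-\rho_j)^2\}.$$

The distribution in (ii) has components that are independent given $Y_1$, and the bound holds even if this is known. Unknown dependence and heavy tails therefore cost only constant factors, in size and in $n$, relative to that simple model.

The theorem also refines the sensitivity scale $(n^{-1}\log n)^{1/2}$ of Hall and Miller (2009a). For the rank of a given variable, the relevant scale is $n^{-1/2}$. A logarithm enters only through the exponential weights, when there are so many distant competitors that their total weight matters.

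The plain method needs no knowledge of $K$. To state its properties, standardize $Y_1$. When $\rho_k>0$, let $w_k$ be the standardized version of a function $h(X_{1k})$ attaining (1.1), and put $\xi_k=w_kY_1-\frac12\rho_k(w_k^2+Y_1^2)$.

**Theorem 4.** *Let $p$, $j$ and the distribution depend on $n$ in any way, with $d,K,L,t$ and $\lambda$ fixed. Assume (5.1), and that $E|W-EW|^6\le K(\operatorname{var}W)^3$ for the variables $W$ in (5.1)(d). Suppose that $n\rho_j^2\to\infty$, and that $\operatorname{var}(\xi_k-\xi_j)$ is bounded away from zero, uniformly in $n$ and in $k\neq j$ with $\rho_k\ge\rho_j/2$. Then the plain interval satisfies*

$$\liminf_{n\to\infty}P(\mathcal R_j\subseteq I_j)\ge1-(1+\lambda^{-1})\kappa(\tfrac12).$$

Finally we return to the percentile method. Let $\hat\theta\sim N(\theta,\Sigma)$ and, given $\hat\theta$, let $\hat\theta^*\sim N(\hat\theta,\Sigma)$. Put $r^*=\#\{k:\hat\theta_k^*\ge\hat\theta_j^*\}$, and let $\hat r_+$ be the least $r$ for which $P(r^*\le r\mid\hat\theta)\ge1-\alpha$. True ranks now refer to $\theta$.

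**Theorem 5.** *For every $p$, $\theta$, $\Sigma$ and $0<\alpha<\frac12$,*

$$P(\max\mathcal R_j\le2\hat r_+-1)\ge1-\alpha.$$

Example 1 shows that no factor smaller than 2 suffices. The theorem concerns Gaussian scores, and so does not cover generalized correlations near zero, whose estimators have nonnormal limits. It also differs from (3.3) in inflating the rank itself, instead of the uncertainty about it.

## APPENDIX: PROOFS

### A.1 PROOF OF THEOREM 1

Index the false answers by $c=(k,s)$. In case (i), let $S_c$ be the number of votes for $c$, and say that $c$ *leads* if $S_c\ge\ell$. In case (ii), put $S_c=sD_k$, and say that $c$ leads if $S_c>0$. At most one answer to each question leads. Let $F$ be the number of false answers that lead, and put $G=V+T$.

We shall show that, for each false $c$ that is declared with positive probability,

$$P(c\text{ declared})\le\kappa P(c\text{ leads}), \tag{A.1}$$

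$$E(G^{-1}\mid c\text{ declared})\le E(F^{-1}\mid c\text{ leads}). \tag{A.2}$$

Multiplying these and summing over $c$ gives

$$E(V/G)\le\kappa\sum_cE\{I(c\text{ leads})/F\}=\kappa P(F\ge1)\le\kappa.$$

Then (3.2) follows from Markov's inequality, because $V>\lambda T$ implies $V/G>\lambda/(1+\lambda)$.

*Case (i).* Here $S_c\sim\mathrm{Bi}(L,q_c)$ with $0<q_c\le q$. Binomial distributions conditioned on $[\ell,L]$ have monotone likelihood ratio, so $\kappa(q_c)\le\kappa(q)$. This is (A.1).

Let $U'$ have the law of $S_c$ given $S_c\ge t$, and $U''$ the law of $S_c$ given $S_c\ge\ell$. Clearly $U''$ is stochastically smaller than $U'$. Since the binomial distribution is log-concave, so is its survival function, and therefore

$$P(S_c\ge t+u\mid S_c\ge t)\le P(S_c\ge\ell+u\mid S_c\ge\ell),\qquad u=0,1,\ldots.$$

Thus $U'-t$ is stochastically smaller than $U''-\ell$. Generating both variables from the same uniform quantile, we obtain

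$$0\le U'-U''\le t-\ell. \tag{A.3}$$

Independently of these, draw for each batch two vote vectors, one from the law of $v_1$ given $v_{1k}=s$ and one from its law given $v_{1k}\ne s$. Also put the batches in a uniformly random order. Let $x(u)$ be the array of votes that uses vectors of the first kind for the first $u$ batches in this order, and of the second kind for the rest.

Then $x(u)$ has the law of $(v_1,\ldots,v_L)$ given $S_c=u$. So $x'=x(U')$ has the law of the data given that $c$ is declared, and $x''=x(U'')$ has the law of the data given that $c$ leads. By (A.3), these two arrays differ in at most $t-\ell$ batches.

Take any false answer that leads in $x''$. In $x'$ it has at least $\ell-(t-\ell)=L+1-t$ votes. The opposite answer then has at most $t-1$ votes, and is not declared. So, in $x'$, the question concerned is either undecided or falsely answered. Distinct leading answers belong to distinct questions. Hence $1\le F(x'')\le G(x')$, which proves (A.2).

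*Case (ii).* Now $S_c\sim N(-|\mu_k|,1)$. By log-concavity of $\bar\Phi$,

$$\bar\Phi(z+|\mu_k|)/\bar\Phi(|\mu_k|)\le\bar\Phi(z)/\bar\Phi(0)=\kappa,$$

which is (A.1). As before, the laws of $S_c$ given $S_c>z$ and given $S_c>0$ can be coupled so that $0\le U'-U''\le z$.

Write $D=D^\circ+sS_cR_k$, where $R_k$ is the $k$th column of $R$ and $D^\circ$ is independent of $S_c$. Keeping $D^\circ$ fixed, and substituting $U'$ and $U''$ for $S_c$, gives vectors $D'$ and $D''$ with the two conditional laws. Their components differ by at most $z$. If a false answer $(l,s')$ leads in $D''$, then $s'D'_l>-z$, so its opposite is not declared in $D'$. Again $1\le F(D'')\le G(D')$, and (A.2) follows. ∎

### A.2 PROOF OF THEOREM 2

Honesty follows from (3.4), since $\kappa(\frac12)=2a$. If $q_k>\frac12$, comparison $k$ can be undecided only if "above" receives fewer than $t$ votes. By the Neyman–Pearson lemma that event has probability $\beta_a(q_k)$. The case $q_k<\frac12$ is symmetric, and if $q_k=\frac12$ the comparison is undecided with probability $1-2a\le\beta_a(\frac12)$. Hence $E|I_j|\le1+3\sum_{k\ne j}\beta_a(q_k)$. Since $1\le3\beta_a(\frac12)$, part (i) follows.

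For (ii), let $U$ be uniform on $(0,1)$. List the competitors in decreasing order of $q_k$, and insert $j$ immediately after those with $q_k>U$. This defines a distribution $P$ with the required pairwise probabilities.

Order all $p$ values, including $q_j$, as $q_{(1)}\ge\cdots\ge q_{(p)}$. Fix $r$ and put $x=q_{(r)}$. Let $P_r$ be the distribution obtained by giving $U$ density $1/(2x)$ on $(0,x)$ and density $1/\{2(1-x)\}$ on $(x,1)$. Under $P_r$, we have $k\succ j$ exactly when $q_k>x$, and $j\succ k$ exactly when $q_k<x$. There are at most $r-1$ competitors of the first kind and at most $p-r$ of the second, so $r\in\mathcal R_j$ under $P_r$.

Rejecting when $r\notin\mathcal J$ is therefore a level $a$ test of $P_r$. Even if $U_1,\ldots,U_L$ are observed, a sufficient statistic for distinguishing $P_r$ from $P$ is $\#\{b:U_b<x\}$. It is $\mathrm{Bi}(L,\frac12)$ under $P_r$ and $\mathrm{Bi}(L,x)$ under $P$. Consequently $P(r\in\mathcal J)\ge\beta_a(q_{(r)})$, and summing over $r$ proves (ii). ∎

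### A.3 PROOF OF THEOREM 3

*Step 1: A first-moment bound.* Fix $k$ and standardize $Y_1$. Let the vector $w$ be an orthonormal basis for the centered variables $h(X_{1k})$. It has at most $d$ components. Put $v=(w^{\mathsf T},Y_1)^{\mathsf T}$. Let $\Delta$ be the operator norm of the difference between the sample and population covariance matrices of $v$, computed from $\nu$ observations with divisor $\nu$.

By (5.1)(d), $E\|v\|^4\le(d+1)^2K$. Bounding the operator norm by the Frobenius norm, and treating the sample mean separately, we obtain

$$E\Delta\le(d+1)(K/\nu)^{1/2}+(d+1)/\nu\le2(d+1)(K/\nu)^{1/2}.$$

Suppose that $\Delta<1$, and let $e$ be a unit vector. The sample covariance of $e^{\mathsf T}w$ and $Y_1$ is within $\Delta$ of their true correlation. The product of their sample standard deviations is within $\Delta$ of 1. As the sample correlation lies in $[-1,1]$, it is within $2\Delta$ of the true correlation. Taking suprema over $e$ gives $|\hat\rho_k-\rho_k|\le2\Delta$, and this is trivially true if $\Delta\ge1$. Thus, for all $\nu\ge1$,

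$$E|\hat\rho_k-\rho_k|\le4(d+1)(K/\nu)^{1/2}. \tag{A.4}$$

*Step 2: Tails of $\tilde\rho_k$.* We have $\lfloor m/g\rfloor\ge m/(2g)$. By (A.4) and Markov's inequality, each group estimate errs by more than $A(g/m)^{1/2}$ with probability at most $2^{1/2}/42<1/(4e^2)$. If $\rho_k\notin J_g$, then at least half of the $g$ groups err in this way. That has probability at most $2^g(4e^2)^{-g/2}=e^{-g}$.

Hence $\rho_k\in\bigcap_{i\ge g}J_i$ with probability at least $1-2e^{-g}$. On that event $\tilde\rho_k\in J_g$, so $|\tilde\rho_k-\rho_k|\le2A(g/m)^{1/2}$. Taking $g=\lfloor mx^2/(4A^2)\rfloor$ gives

$$P(|\tilde\rho_k-\rho_k|>x)\le6\exp\{-mx^2/(4A^2)\},\qquad x>0. \tag{A.5}$$

If $g=0$ the right side exceeds 1, and if $g>m$ the left side vanishes, so (A.5) holds for all $x>0$.

*Step 3: Part (i).* A false vote requires $\tilde\rho_j$ or $\tilde\rho_k$ to err by more than $\tau/2$. By (A.5), its probability is at most

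$$q=12\exp\{-m\tau^2/(16A^2)\}=\alpha/2.$$

When $L=t=3$ we have $\kappa(q)=q/(3-2q)\le q$, so the coverage claim follows from (3.4).

Put $\delta=|\rho_k-\rho_j|$. If $\delta>2\tau$, comparison $k$ is decided unless one of the six estimates errs by more than $\delta/4$. That has probability at most $36\exp\{-m\delta^2/(64A^2)\}$. If $\delta\le2\tau$, the same exponential is at least $\alpha/24$. In both cases the comparison is undecided with probability at most

$$(36/\alpha)\exp\{-m\delta^2/(64A^2)\}.$$

Part (i) now follows from $|I_j|\le1+3T$ and $m\ge n/5$.

*Step 4: Part (ii).* Let $Y_1$ be a fair sign. Put $X_{1k}=Y_1\eta_k$, where the $\eta_k$ are signs with means $\rho_k$, independent of each other and of $Y_1$. Each $X_{1k}$ is a fair sign, so (5.1) holds with $K=1$, and the generalized correlations are the $\rho_k$. Call the resulting law of the sample $P$.

Order the correlations as $\rho_{(1)}\ge\cdots\ge\rho_{(p)}$. Obtain $P_r$ from $P$ by changing the mean of $\eta_j$ to $\rho_{(r)}$. As in Section A.2, $r\in\mathcal R_j$ under $P_r$. Moreover,

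$$E_P\Big(\frac{dP_r}{dP}\Big)^2=\Big\{1+\frac{(\rho_{(r)}-\rho_j)^2}{1-\rho_j^2}\Big\}^n\le\exp\{\tfrac43n(\rho_{(r)}-\rho_j)^2\}.$$

By honesty and the Cauchy–Schwarz inequality,

$$(1-\alpha)^2\le P_r(r\in\mathcal J)^2\le P(r\in\mathcal J)\exp\{\tfrac43n(\rho_{(r)}-\rho_j)^2\}.$$

Solving for $P(r\in\mathcal J)$ and summing over $r$ completes the proof. ∎

### A.4 PROOF OF THEOREM 4

Put $\nu=\lfloor n/L\rfloor$. Since $\kappa(q)$ is continuous, it suffices by (3.4) to show that each false vote has probability at most $\frac12+o(1)$, uniformly in $k$.

If $\rho_k<\rho_j/2$, the only false answer is "above." By (A.4), its probability is $O(\nu^{-1/2}/\rho_j)=o(1)$.

Now let $\rho_k\ge\rho_j/2$, a case that includes $k=j$, and use the notation of Step 1. Put $\zeta=E(wY_1)$, so that $\|\zeta\|=\rho_k$ and $w_k=\zeta^{\mathsf T}w/\rho_k$. Let $\hat\zeta$, $\hat C$ and $\hat\sigma^2$ be the sample versions of $\zeta$, $\operatorname{var}(w)$ and $\operatorname{var}(Y_1)$. When $\Delta\le\frac12$,

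$$\hat\rho_k=\|\hat C^{-1/2}\hat\zeta\|/\hat\sigma=\|\zeta+y\|,$$

where

$$y=(\hat\zeta-\zeta)-\tfrac12(\hat C-I)\zeta-\tfrac12(\hat\sigma^2-1)\zeta+O(\Delta^2).$$

We also have

$$0\le\|\zeta+y\|-\rho_k-\zeta^{\mathsf T}y/\rho_k\le\|y\|^2/(2\rho_k).$$

Since $\Delta=O_p(\nu^{-1/2})$, it follows that

$$\hat\rho_k-\rho_k=\bar\xi_k+O_p\{(\nu\rho_k)^{-1}\}=\bar\xi_k+o_p(\nu^{-1/2}),$$

where $\bar\xi_k$ is the batch mean of copies of $\xi_k$. The probability bounds implicit here are uniform in $k$. No maximum over $k$ is taken.

The variables $\xi_k-\xi_j$ have zero means, bounded third absolute moments, and variances bounded below. By the Berry–Esseen theorem, $(\hat\rho_k-\hat\rho_j)-(\rho_k-\rho_j)$ takes each sign with probability $\frac12+o(1)$, uniformly in $k\ne j$. A false vote in a given direction requires this quantity to have the corresponding sign. ∎

### A.5 PROOF OF THEOREM 5

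Write $\hat\theta=\theta+QZ$ and $\hat\theta^*=\theta+Q(Z+Z^*)$, where $QQ^{\mathsf T}=\Sigma$ and $Z,Z^*$ are independent standard normal vectors. Put $\mathcal K=\{k\ne j:\theta_k\ge\theta_j\}$, so that $\max\mathcal R_j=1+|\mathcal K|$. Define

$$\mathcal A=\big\{x:\ \#\{k\in\mathcal K:(Qx)_k\ge(Qx)_j\}<|\mathcal K|/2\big\},\qquad\Pi(x)=P(x+Z^*\in\mathcal A).$$

If $\max\mathcal R_j>2\hat r_+-1$, then $r^*\le\hat r_+$ implies $Z+Z^*\in\mathcal A$, and so $\Pi(Z)\ge1-\alpha$. We must show that this last event has probability at most $\alpha$. We may assume that $\mathcal A$ has positive Lebesgue measure, since otherwise $\Pi\equiv0$.

Each $k\in\mathcal K$ is counted for at least one of $x$ and $-x$, so $\mathcal A$ and $-\mathcal A$ are disjoint. Therefore $\Pi(x)+\Pi(-x)\le1$. It follows that the set $\mathcal B=\{x:\Pi(x)\le\frac12\}$ has standard normal measure at least $\frac12$.

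By the Neyman–Pearson lemma, $\Phi^{-1}\circ\Pi$ is Lipschitz with constant 1, a fact also used by Salman et al. (2019). Thus $\Pi(Z)\ge1-\alpha$ implies $\operatorname{dist}(Z,\mathcal B)\ge\Phi^{-1}(1-\alpha)$. The Gaussian isoperimetric inequality (Borell 1975) states that, for a set of standard normal measure at least $\frac12$, the distance from $Z$ to the set is at least $u>0$ with probability at most $\bar\Phi(u)$. This gives the bound $\alpha$. ∎
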